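# Predicting Own Action in Limited Time: Learning Curves and the Complexity of Proper Scoring Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent who is paid by a proper scoring rule for predicting her own behavior must choose her declaration and her behavior together. This paper studies how well she can do so in a given amount of time. We consider any efficiently computable proper scoring rule on $m$ outcomes with rewards in $[0,1]$, and agents whose actions may have random outcomes. Let $\rho(k)$ be the minimax regret, under the same rule, of an observer who forecasts an external event from $k$ samples.

We prove that, up to logarithmic factors in $k$ and under the non-uniform Exponential Time Hypothesis (ETH), this learning curve is also the agent's trade-off between time and utility. Fix $\varepsilon>0$ and ignore factors polynomial in the input size. A single algorithm comes within $\rho(k)+\varepsilon$ of her optimal utility in time $\exp(O(k\log^3 m))$. Under ETH, no algorithm always comes within $\rho(k\log^C m)-\varepsilon$ in time $\exp(k)$, where $C$ is an absolute constant. Both bounds hold for each rule separately. When actions are observed directly, this sharp lower bound is false, but we prove a version with polylogarithmically weaker accuracy for every symmetric rule.

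## Introduction

This paper considers the computation that a requester demands of a worker when he pays her to predict her own behavior. Such predictions help him to plan. A sensing campaign needs to know where photos will be taken, and an electricity provider needs to know when to hold reserves.

Oka et al. (2014) modeled this situation as follows. Today, an agent declares a probability distribution. Tomorrow, she learns a scenario, such as the weather, and acts. They proved that a strictly proper scoring rule makes her optimal declaration self-fulfilling. They conjectured that finding this declaration is NP-hard, and proposed a heuristic whose quality they measured by simulation. A requester is thus left with a basic question: under his particular scoring rule, how close to optimal can an agent get in a given amount of time?

We answer this question, up to logarithmic factors, for all bounded and efficiently computable rules. We work in a model where the requester observes an outcome that may depend randomly on the action. The answer comes from a problem with no incentives and no limit on computation. An observer sees $k$ independent samples from an unknown distribution and makes a forecast. Let $\rho(k)$ be the smallest worst-case regret he can guarantee under the rule. Our main result (Theorem 4) says that, for every fixed $\varepsilon>0$ and up to factors polynomial in the input size:

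- time $\exp(O(k\log^3 m))$ suffices for the agent to lose at most $\rho(k)+\varepsilon$;
- under non-uniform ETH, time $\exp(k)$ leaves a worst-case loss of at least $\rho(k\log^C m)-\varepsilon$.

Informally, an agent who computes for $\exp(k)$ steps loses as much as an observer who has seen $k$ samples. No constant factor separates the two losses.

This also limits what any mechanism can achieve. Suppose a provider takes a decision and then receives a payoff in $[0,1]$ that depends on the outcome. Paying the agent this payoff, for the decision that is best given her declaration, is a proper scoring rule. Her optimization problem is then the maximization of total welfare. Under the assumptions above, the welfare lost to limited computation is therefore given by the provider's own learning curve, whoever does the computing.

We then turn to the original model of Oka et al., in which the outcome is the action itself. For symmetric rules, the learning curve still decides whether inverse-polylogarithmic loss is achievable in quasi-polynomial time, again under non-uniform ETH. A short separate argument confirms their NP-hardness conjecture for every symmetric strictly proper rule. We leave open the case of non-symmetric rules with directly observed actions.

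After discussing related works and the model, we characterize the learning curve. We then present the algorithm, the matching lower bound, and the results for directly observed actions.

## Related works

Proper scoring rules correspond to convex functions (Gneiting and Raftery 2007), so the agent's problem is a convex maximization. Shi, Conitzer, and Guo (2009) and Bacon et al. (2012) studied the incentives of forecasters whose actions change outcome probabilities. Oesterheld et al. (2023) studied forecasts that themselves influence the outcome, and Anagnostides et al. (2026) proved that finding performatively stable points is PPAD-complete. These works do not classify scoring rules by approximability.

Enumerating small samples is a standard source of approximation schemes (Lipton, Markakis, and Mehta 2003). Brandão and Harrow (2015) used it to maximize general norms, in time governed by the Rademacher type. Bhattiprolu, Lee, and Naor (2021) related the type of a norm to the hardness of maximizing quadratic forms over its unit ball. Raghavendra (2008) gave one algorithm that is optimal for every constraint satisfaction problem, assuming the Unique Games Conjecture. Our result is of the same kind, but the threshold is a statistical quantity and is identified for every time budget.

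The observer's problem is the general setting of learning on a finite domain. Shalev-Shwartz et al. (2010) showed that empirical risk minimization can fail on learnable problems, while learnability still forces the empirical optimal *value* to converge. Our Theorem 1 includes a converse for finite domains. Jiao et al. (2017) observed such an agreement in particular problems. On infinite domains, learnability can be independent of ZFC (Ben-David et al. 2017).

Our proofs use several known techniques. Lemma 2 combines the conditioning argument of correlation rounding (Barak, Raghavendra, and Steurer 2011; Manurangsi and Raghavendra 2017) with the coupling of Marton (1986). The lower bound groups clauses as in birthday repetition (Aaronson, Impagliazzo, and Moshkovitz 2014; Dinur and Manurangsi 2018). Its analysis uses the container algorithm of Kleitman and Winston (1982), which Blais and Seth (2023) applied to property testing.

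## Model

Let $M=\{1,\ldots,m\}$ be the set of outcomes, where $m\ge2$, and let $\Pi$ be the set of probability distributions over $M$.

**Definition 1 (Agent).** *An agent has scenarios $j=1,\ldots,n$ with probabilities $p_j>0$. In scenario $j$ she chooses an action $a$ from a finite nonempty set $A_j$. She obtains gross utility $g_{a,j}$, and an outcome is drawn from $q_{a,j}\in\Pi$. She is* direct *if $A_j=M$ and action $i$ always produces outcome $i$.*

Direct agents are those of Oka et al. A general agent might choose when to leave home, while the requester only sees when her photo arrives. All data are rational and listed explicitly. We write $|I|$ for their total length.

**Definition 2 (Scoring rule).** *A rule is a function $r:\Pi\to[0,1]^m$ that is proper, i.e., $\pi\cdot r(\pi)\ge\pi\cdot r(\pi')$ for all $\pi,\pi'$. It is strictly proper if equality implies $\pi=\pi'$. Its value function is*

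$$F(x)=\sup_{\pi\in\Pi}x\cdot r(\pi)\qquad(x\in\mathbb R^m_{\ge0}).$$

*The rule is* symmetric *if $F$ is invariant under permutations of the coordinates.*

Thus $F(\pi)=\pi\cdot r(\pi)$ on $\Pi$. A family with one rule for each $m$ is *efficient* if $r(\pi)$ can be computed to any given number of bits in polynomial time. We disregard the resulting rounding errors, which can be made exponentially small.

**Definition 3 (Strategy and loss).** *A strategy $S$ gives a distribution $(s_{a,j})_{a\in A_j}$ for each scenario. Define*

$$G(S)=\sum_{j,a}p_js_{a,j}g_{a,j},\qquad \pi(S)=\sum_{j,a}p_js_{a,j}q_{a,j}.$$

*Declaring $\pi$ yields utility $u(S,\pi)=G(S)+\pi(S)\cdot r(\pi)$. The truthful declaration $\pi(S)$ is best and yields $U(S)=G(S)+F(\pi(S))$. The* loss *of $S$ is $\mathrm{OPT}-U(S)$, where $\mathrm{OPT}=\max_{S'}U(S')$.*

**Definition 4 (Approximate self-fulfillingness).** *The pair $(S,\pi)$ is $\varepsilon$-self-fulfilling if $\pi=\pi(S)$ and $u(S',\pi)\le u(S,\pi)+\varepsilon$ for all $S'$.*

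Next, we define two statistical properties of a rule.

**Definition 5 (Learning curve).** *A forecaster maps each sample in $M^k$ to a finitely supported random declaration $\pi'$. The learning curve is*

$$\rho(k)=\inf_{\text{forecasters}}\ \sup_{\pi\in\Pi}\ \big(F(\pi)-\mathbb E[\pi\cdot r(\pi')]\big),$$

*where the sample consists of $k$ independent draws from $\pi$.*

The function $\rho$ is nonincreasing. Write $\mathrm{emp}(\cdot)$ for the empirical distribution of a sequence, and $\hat\pi_k$ for that of $k$ independent draws from $\pi$.

**Definition 6 (Optimism).** *The optimism of a rule is $\beta(k)=\max_{\pi\in\Pi}\big(\mathbb EF(\hat\pi_k)-F(\pi)\big)$.*

Let us show three examples. Under the quadratic rule $r_i=(2\pi_i-\|\pi\|_2^2+1)/2$, declaring $\hat\pi_k$ has expected regret $\mathbb E\|\hat\pi_k-\pi\|_2^2/2\le1/(2k)$. Under the spherical rule $r_i=\pi_i/\|\pi\|_2$, its expected regret is at most $2\mathbb E\|\hat\pi_k-\pi\|_2\le2/\sqrt k$.

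Under the *reserve rule*, a provider holds capacity in the $h$ slots declared most likely and pays 1 if one of them occurs. Take $\pi$ uniform on a random set of $h$ slots. At most $k$ of them appear in the sample, and each other slot belongs to the set with probability at most $h/m$. Hence $\rho(k)\ge1-k/h-h/m$.

We will use the following elementary facts.

**Lemma 1.**

*(a) $F$ is convex and positively homogeneous, and $F(x)-F(y)\le\sum_i(x_i-y_i)_+$. On $\Pi$, it is 1-Lipschitz in total variation distance $d_{TV}$.*

*(b) $\mathbb EF(\hat\pi_k)$ is nonincreasing in $k$ and lies between $F(\pi)$ and $F(\pi)+\frac12\sqrt{m/k}$.*

*(c) $F(\hat\pi_k)$ deviates from its mean by more than $t$ in a given direction with probability at most $e^{-2kt^2}$.*

*(d) Some deterministic strategy is optimal.*

*Proof.* Part (a) holds because $F$ is a supremum of linear functions with coefficients in $[0,1]$. For (b), an empirical distribution is the average of its leave-one-out versions, so convexity gives monotonicity. The two bounds follow from Jensen's inequality and from $\mathbb E\,d_{TV}(\hat\pi_k,\pi)\le\frac12\sum_i\sqrt{\pi_i/k}$. Part (c) is McDiarmid's inequality, since one draw changes $F(\hat\pi_k)$ by at most $1/k$. Part (d) holds because $U$ is convex. □

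## Characteristics of Learning Curves

In this section, we show that the learning curve and the optimism are nearly the same function. The main tool is the following lemma, which we also use to analyze our algorithm.

**Lemma 2.** *Let $X_1,\ldots,X_{k\ell}$ be exchangeable random outcomes, and let $\mu_i$ be the conditional distribution of $X_{i+1}$ given $X_1,\ldots,X_i$. There exists $t\in\{0,\ldots,k\ell-1\}$ such that*

$$\mathbb EF(\mathrm{emp}(X_1,\ldots,X_k))\le\mathbb EF(\mu_t)+\beta(k)+\sqrt{\frac{\ln m}{2\ell}}.$$

*Proof.* Let $h_i=H(X_{i+1}\mid X_1,\ldots,X_i)$ be the conditional entropy. By exchangeability, $\ln m\ge h_0\ge h_1\ge\cdots\ge0$. Hence some $t\in\{0,k,\ldots,(\ell-1)k\}$ satisfies $h_t-h_{t+k-1}\le(\ln m)/\ell$.

Let $t\le i<t+k$. By exchangeability, the distribution of $X_{i+1}$ given $X_1,\ldots,X_t$ is $\mu_t$. Therefore

$$\mathbb E\,\mathrm{KL}(\mu_i\,\|\,\mu_t)=h_t-h_i\le(\ln m)/\ell.$$

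Pinsker's and Jensen's inequalities give $\mathbb E\,d_{TV}(\mu_i,\mu_t)\le\sqrt{\ln m/(2\ell)}$.

Now generate $X_{t+1},\ldots,X_{t+k}$ in order. At step $i$, given everything generated so far, draw $(X_{i+1},Y_{i+1})$ from an optimal coupling of $\mu_i$ and $\mu_t$. Given $X_1,\ldots,X_t$, the $Y$'s are independent draws from $\mu_t$. Thus

$$\mathbb EF(\mathrm{emp}(Y_{t+1},\ldots,Y_{t+k}))\le\mathbb EF(\mu_t)+\beta(k).$$

The expected fraction of positions where the $X$'s and $Y$'s differ is at most $\sqrt{\ln m/(2\ell)}$. The claim follows from Lemma 1(a), since $(X_{t+1},\ldots,X_{t+k})$ has the same distribution as $(X_1,\ldots,X_k)$. □

**Theorem 1.** *For every rule and all integers $k,\ell\ge1$,*

$$\rho(k\ell)\le\beta(k)+\sqrt{\frac{\ln m}{2\ell}}\qquad\text{and}\qquad\beta(k\ell)\le\rho(k)+\sqrt{\frac{\ln m}{2\ell}}.$$

*Proof.* First, draw $\pi$ from any finitely supported prior, and then draw $X_1,\ldots,X_{k\ell}$ independently from $\pi$. The sequence is exchangeable, and $\mu_t$ is the posterior mean of $\pi$. Declaring $\mu_t$ therefore earns $\mathbb EF(\mu_t)$. By Lemma 1(b), $\mathbb EF(\pi)\le\mathbb EF(\mathrm{emp}(X_1,\ldots,X_k))$. By Lemma 2, some forecaster has average regret at most $\beta(k)+\sqrt{\ln m/(2\ell)}$ under this prior.

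Fix $\tau>0$ and a finite set of declarations whose reward vectors approximate every reward vector within $\tau$ in each coordinate. Restricting forecasters to this set costs at most $\tau$ and leaves finitely many deterministic forecasters. By the minimax theorem, a mixture of them meets the same bound, plus $\tau$, for every $\pi$. Letting $\tau\to0$ proves the first inequality.

Next, take a forecaster with $k$ samples and worst-case regret $\rho'$. Let $\bar r_o$ be its expected reward vector on sample $o\in M^k$. For all $\pi\in\Pi$,

$$\max_o\pi\cdot\bar r_o\le F(\pi)\le\rho'+\max_o\pi\cdot\bar r_o.$$

It follows that

$$\mathbb EF(\hat\pi_{k\ell})\le\rho'+F(\pi)+\mathbb E\max_o(\hat\pi_{k\ell}-\pi)\cdot\bar r_o.$$

The last maximum is over $m^k$ centered variables, each sub-Gaussian with variance proxy $1/(4k\ell)$. Its expectation is at most $\sqrt{\ln(m^k)/(2k\ell)}$. Letting $\rho'\to\rho(k)$ proves the second inequality. □

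## Algorithm

Our algorithm is shown in Fig. 1. It imagines that the agent plays for $k\ell$ days and may adapt her strategy to past outcomes, provided that the outcome sequence is exchangeable. She is credited with the value of the empirical distribution of the first $k$ outcomes. This makes her objective linear.

> **1.** Use variables $\Gamma$, $P(o)\ge0$ for outcome sequences $o$ of length at most $k\ell$, and $y(o,j,a)\ge0$ for those of length less than $k\ell$. Maximize
> $$\Gamma+\sum_{o\in M^k}P(o)F(\mathrm{emp}(o))$$
> subject to the following constraints:
> - $P(\emptyset)=1$ and $\sum_a y(o,j,a)=p_jP(o)$;
> - $P(o,i)=\sum_{j,a}y(o,j,a)\,q_{a,j}(i)$ for each $i\in M$;
> - $P$ is invariant under reordering on $M^{k\ell}$;
> - $\sum_{o\in M^t}\sum_{j,a}y(o,j,a)\,g_{a,j}=\Gamma$ for each $t<k\ell$.
>
> **2.** For each $o$ of length less than $k\ell$ with $P(o)>0$, define $S^o$ by $s^o_{a,j}=y(o,j,a)/(p_jP(o))$. Let $S$ be the one with the largest $U$.
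>
> **3.** Find a deterministic $S'$ that maximizes $u(S',\pi(S))$, one scenario at a time. If $u(S',\pi(S))\le U(S)+\varepsilon$, return $(S,\pi(S))$. Otherwise replace $S$ by $S'$ and repeat this step.

Figure 1: Algorithm with parameters $k,\ell,\varepsilon$

Step 3 is the heuristic of Oka et al., stopped early. The guarantee comes from its starting point.

**Theorem 2.** *For every efficient family of rules, the algorithm runs in time $m^{O(k\ell)}\mathrm{poly}(|I|,1/\varepsilon)$. It returns an $\varepsilon$-self-fulfilling pair with loss at most $\beta(k)+\sqrt{\ln m/(2\ell)}$.*

*Proof.* Repeating an optimal strategy independently each day gives a feasible solution of the linear program. By Lemma 1(b), its objective value is at least OPT.

Consider an optimal solution. The function $P$ describes an exchangeable sequence, and $\pi(S^o)$ is the conditional distribution of the outcome that follows $o$. For the index $t$ given by Lemma 2,

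$$\sum_{o\in M^t}P(o)U(S^o)=\Gamma+\mathbb EF(\mu_t)\ge\mathrm{OPT}-\beta(k)-\sqrt{\frac{\ln m}{2\ell}}.$$

Thus the loss bound holds after Step 2.

Each replacement in Step 3 raises $U$ by more than $\varepsilon$, since $U(S')\ge u(S',\pi(S))$. After one replacement the loss is at most 1, since rewards lie in $[0,1]$. Hence there are at most $1+1/\varepsilon$ replacements. The stopping condition is Definition 4. The linear program has size $m^{O(k\ell)}\mathrm{poly}(|I|)$, which gives the running time. □

## Hardness

In this section, we show that the guarantee of Theorem 2 is essentially optimal for every rule. We use the following form of the Exponential Time Hypothesis (Impagliazzo, Paturi, and Zane 2001).

**Non-uniform ETH.** *There is $c>0$ such that, for all large $\nu$, every circuit that decides satisfiability of 3-CNF formulas with $\nu$ clauses has size at least $2^{c\nu}$.*

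We also use the PCP theorem of Dinur (2007), with the bound on occurrences of Papadimitriou and Yannakakis (1991).

**PCP theorem.** *There are constants $\delta\in(0,1)$, $\Delta\ge3$ and $c_0$, and a polynomial-time map from 3-CNF formulas with $\nu$ clauses to 3-CNF formulas with $O(\nu\ln^{c_0}\nu)$ clauses in which each variable occurs in at most $\Delta$ clauses. It preserves satisfiability. If the input is unsatisfiable, every assignment violates at least a $\delta$ fraction of the output clauses.*

A *gap formula* is a 3-CNF formula with this bound on occurrences that is either satisfiable or has at least a $\delta$ fraction of its clauses violated by every assignment. Disjoint copies of a gap formula form a gap formula.

**Theorem 3.** *There is a constant $C_0$ with the following property. For every rule, every $k$, and every rational $\varepsilon\in(0,1/6]$, there is $\pi^*\in\Pi$, described by $O(m\log(m/\varepsilon))$ bits, and a randomized reduction that uses $\pi^*$ as advice. Given a gap formula with $s$ clauses, where*

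$$C_0\varepsilon^{-3}\le s\le\varepsilon^3k/C_0,$$

*it outputs an agent with zero gross utilities in time $\exp(O(\varepsilon^{-4}s^{2/3}\ln^2m))$. With probability at least $2/3$:*

- *if the formula is satisfiable, then $\mathrm{OPT}\ge F(\pi^*)+\beta(k)-2\varepsilon$;*
- *otherwise, $\mathrm{OPT}\le F(\pi^*)+5\varepsilon$.*

The idea is to attach a small random sample from $\pi^*$ to each partial assignment. An agent who knows a satisfying assignment reuses a few samples and collects their optimism. If there is no such assignment, she must mix so many samples that her outcome distribution has little more value than $\pi^*$.

*Proof.* By coupling the draws, $\mathbb EF(\hat\pi_k)$ is 1-Lipschitz in $\pi$ for $d_{TV}$. Rounding a maximizer in Definition 6 therefore gives a dyadic $\pi^*$ of the stated size with

$$\mathbb EF(\hat\pi^*_k)\ge F(\pi^*)+\beta(k)-\varepsilon.$$

**Blocks.** Let $B=\lfloor s^{1/3}\rfloor$ and $\lambda=\lceil\varepsilon^{-1}\ln(4/\delta)\rceil$. For large $C_0$, we have $\lambda\le B$ and $\varepsilon B\ge1$. Form $B$ blocks by putting each clause in each block independently with probability $\lambda/B$. With probability at least $0.9$, the following hold.

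1. Each block has at most $2\lambda s/B$ clauses.
2. Any two blocks share at most $36\Delta\lambda^2s/B^2$ variables.
3. Any $\lceil\varepsilon B\rceil$ blocks together contain all but at most $\delta s/2$ clauses.

Property 1 follows from the Chernoff bound. For property 2, fix a block that satisfies property 1. Its variables occur in at most $6\Delta\lambda s/B$ clauses. A second block contains more than $12\Delta\lambda^2s/B^2$ of these with probability $\exp(-\Omega(s^{1/3}))$, and we take a union bound over pairs. For property 3, a fixed set of $\lceil\varepsilon B\rceil$ blocks misses each clause independently with probability at most $\delta/4$. Hoeffding's inequality and a union bound give failure probability at most $2^Be^{-\delta^2s/8}$.

If property 1 fails, the reduction outputs an arbitrary small agent. From now on we assume all three properties.

**Cards.** A *card* is a block together with an assignment to its variables that satisfies its clauses. Let $Z$ be the set of cards, so $|Z|\le B2^{6\lambda s/B}$. Two cards *conflict* if they give some variable different values.

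Suppose the formula is unsatisfiable, and take one card from each of $\lceil\varepsilon B\rceil$ blocks. Call a variable disputed if two of these cards disagree on it. Give the undisputed variables of these cards their common values, and set all others arbitrarily. This satisfies every clause of these blocks that has no disputed variable. By property 3, at least $\delta s/(2\Delta)$ variables are disputed. By property 2,

$$\#\{\text{conflicting pairs}\}\ \ge\ \frac{\delta B^2}{72\Delta^2\lambda^2}\ \ge\ \kappa\varepsilon^2B^2, \tag{1}$$

where $\kappa>0$ is an absolute constant.

**The agent.** Set

$$T=\Big\lceil\frac{2\ln(2m+1)}{\kappa\varepsilon}\Big\rceil,\qquad D=\Big\lceil\frac{T\ln(2m+1)+\ln(1/\varepsilon)}{\varepsilon^2}\Big\rceil.$$

A scenario is a uniformly random tuple $(b_1,\ldots,b_D)$ of blocks. An action is an assignment to the variables of these blocks that satisfies all their clauses. If some scenario has no action, the formula is unsatisfiable. In that case we output an agent whose only action has outcome distribution $\pi^*$.

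Otherwise, let $R=\lceil\varepsilon^{-2}(2+\ln|Z|)\rceil$. Independently for each card $z$, let $Q_z$ be the empirical distribution of $R$ draws from $\pi^*$. An action determines cards $z_1,\ldots,z_D$ on the blocks $b_1,\ldots,b_D$. Its outcome distribution is $\frac1D\sum_iQ_{z_i}$.

There are $B^D$ scenarios, each with at most $2^{6\lambda sD/B}$ actions. Since $D=O(\varepsilon^{-3}\ln^2m)$, the time bound follows. Also, $BR=O(\varepsilon^{-3}s)$, so $BR\le k$ for large $C_0$.

For a deterministic strategy $S$, let $w$ be the distribution of $z_i$ for a random scenario and a uniformly random index $i$. Then $\pi(S)=\sum_zw(z)Q_z$.

**Satisfiable case.** Let the agent follow one satisfying assignment in every scenario. Then $w$ is uniform on $B$ cards, so $\pi(S)$ is the empirical distribution of $BR\le k$ independent draws from $\pi^*$. By Lemma 1(b) and (c), $U(S)\ge F(\pi^*)+\beta(k)-2\varepsilon$, except with probability $e^{-2BR\varepsilon^2}\le e^{-4}$.

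**Unsatisfiable case.** We first prove that every deterministic strategy satisfies

$$w(H)\le3\varepsilon\quad\text{for all }H\subseteq Z\text{ with }|H|\le2m. \tag{2}$$

For $H'\subseteq H$, let $H'_b$ be the set of its cards on block $b$. Call $b$ *live* if $H'_b$ is nonempty. For a live block, let $\phi_b(z)$ be the fraction of $H'_b$ that conflicts with $z$.

Suppose at least $\varepsilon B$ blocks are live. Choose $\lceil\varepsilon B\rceil\le2\varepsilon B$ of them, and draw independently a uniform card of $H'$ from each. By (1), the average drawn card conflicts with at least $\kappa\varepsilon B$ others. Hence some $z\in H'$ satisfies

$$\sum_{b\text{ live}}\phi_b(z)\ge\kappa\varepsilon B. \tag{3}$$

Fix a scenario, and let $K=H\cap\{z_1,\ldots,z_D\}$ for the action chosen in it. Start with $H'=H$. While at least $\varepsilon B$ blocks are live, take the first $z\in H'$ that satisfies (3), in a fixed order of $Z$.

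- If $z\in K$, record $z$ and delete from $H'$ all cards that conflict with it.
- If $z\notin K$, delete $z$ from $H'$.

Every step deletes a card, so the procedure stops. No card of $K$ is deleted, because cards of one action never conflict. Thus $z_i\in H$ implies that $b_i$ is live at the end.

Consider the potential $\sum_b\ln(1+|H'_b|)$. It is nonnegative and starts at no more than $B\ln(2m+1)$. Deleting a fraction $\phi$ of a nonempty $H'_b$ lowers it by at least $\phi/2$. By (3), each recording step lowers it by at least $\kappa\varepsilon B/2$. Hence at most $T$ cards are recorded.

The set of recorded cards determines the whole run. Over all scenarios, there are therefore at most $(2m+1)^T$ final sets of live blocks, each of size less than $\varepsilon B$. For any one such set, more than $2\varepsilon D$ of the $b_i$ fall in it with probability at most $e^{-2\varepsilon^2D}$. It follows that

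$$w(H)\le2\varepsilon+(2m+1)^Te^{-2\varepsilon^2D}\le3\varepsilon,$$

which proves (2).

Next, for a fixed set of exactly $m$ cards, the average of their $Q_z$ is the empirical distribution of $mR$ draws from $\pi^*$. By Lemma 1(b) and (c), its value exceeds $F(\pi^*)+2\varepsilon$ with probability at most $e^{-2mR\varepsilon^2}$. There are at most $|Z|^m$ such sets. Except with probability $e^{-4m}$, none of them exceeds this value.

Now take any deterministic strategy. Fewer than $2m$ cards have $w(z)>1/(2m)$. By (2), their total mass is at most $3\varepsilon\le1/2$. The rest of $w$, once normalized, has all entries at most $1/m$. It is thus a convex combination of uniform distributions on sets of $m$ cards. Since $F$ is convex and takes values in $[0,1]$ on $\Pi$,

$$U(S)\le F(\pi^*)+2\varepsilon+3\varepsilon.$$

Lemma 1(d) completes the proof. □

We can now prove our main result.

**Theorem 4.** *There is an absolute constant $C$ such that the following holds for every efficient family of rules, with learning curves $\rho_m$, and every integer $k=k(m)\ge1$. Agents may have random outcomes, as in Definition 1.*

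*(a) Given $k$ and $\varepsilon\in(0,1)$, an $\varepsilon$-self-fulfilling pair with loss at most $\rho_m(k)+\varepsilon$ can be found in time $\exp(O(\varepsilon^{-4}k\ln^3m))\,\mathrm{poly}(|I|)$.*

*(b) Assume non-uniform ETH and fix $\varepsilon\in(0,1)$. For every algorithm that runs in time $\exp(k)\,\mathrm{poly}(|I|)$ and all large $m$, there is an agent with $m$ outcomes on which its loss exceeds $\rho_m(\lceil k\ln^Cm\rceil)-\varepsilon$.*

*Proof.* For (a), take $\ell=\lceil2\varepsilon^{-2}\ln m\rceil$ and run the algorithm with $k\ell$ in place of $k$. By Theorems 2 and 1, the loss is at most $\beta(k\ell)+\varepsilon/2\le\rho(k)+\varepsilon$.

For (b), we may assume that $\varepsilon$ is rational. Set

$$C=3c_0+9,\quad\varepsilon_0=\varepsilon/12,\quad\ell=\lceil\varepsilon_0^{-2}\ln m\rceil,\quad k_1=\lceil k\ln^Cm\rceil,\quad k_2=\lfloor k_1/\ell\rfloor.$$

By contradiction, assume that for infinitely many $m$ the loss is always at most $\rho(k_1)-\varepsilon$, and consider only these $m$. Theorem 1 gives $\beta(k_2)\ge\rho(k_1)-\varepsilon_0$. Losses are nonnegative, so $\rho(k_1)\ge\varepsilon$. By Lemma 1(b), $k_2=O(m)$, and hence $k=O(m)$.

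Let $\nu=\lceil k(\ln m)^{2c_0+7}\rceil$, so $\ln\nu=O(\ln m)$. Convert a formula with $\nu$ clauses into a gap formula with $s$ clauses. Taking copies if needed, we have $\nu\le s=O(\nu\ln^{c_0}m)$. Our choices give

$$s=o(k_2),\qquad s^{2/3}\ln^2m=o(\nu),\qquad k=o(\nu).$$

Thus Theorem 3 applies with parameters $k_2$ and $\varepsilon_0$. Building the agent and running the algorithm takes time $2^{o(\nu)}$.

Let $S$ be the output, and suppose the reduction succeeds. If the formula is satisfiable, then

$$U(S)\ge F(\pi^*)+\beta(k_2)-2\varepsilon_0-(\rho(k_1)-\varepsilon)\ge F(\pi^*)+9\varepsilon_0.$$

Otherwise, $U(S)\le F(\pi^*)+5\varepsilon_0$. Evaluating $U(S)$ distinguishes the two cases. We hard-wire the parameters and $\pi^*$, amplify the success probability, and fix the random bits. This gives circuits of size $2^{o(\nu)}$ for infinitely many $\nu$, a contradiction. □

The hard agents have zero gross utilities, so the difficulty comes from the reward alone.

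Theorem 4 has a consequence for the design of questionnaires. Taking $k=1$ in (b), a polynomial-time approximation scheme for all agents requires $\rho_m(\lceil\ln^Cm\rceil)\to0$, under non-uniform ETH. In that case the vectors $\bar r_o$ in the proof of Theorem 1 form a menu of reward plans. The menu is indexed by polylogarithmically many bits and reproduces $F$ up to $o(1)$. Oka et al. suggested coarse answers as a practical simplification. Every rule with such an approximation scheme can in fact be approximated by a questionnaire with short answers.

## Directly Observed Actions

Theorem 4(a) applies to direct agents, but Theorem 4(b) does not. Consider the reserve rule with $h=\lfloor\sqrt m\rfloor$, for which $\rho_m(k)\to1$ for polylogarithmic $k$. A direct agent chooses a set $Y$ of $h$ slots to maximize $\sum_jp_j\max_i(g_{i,j}+\mathbf 1[i\in Y])$. This function is monotone and submodular, and it varies by at most 1. The greedy algorithm therefore has loss at most $1/e$ (Nemhauser, Wolsey, and Fisher 1978).

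For symmetric rules, however, the learning curve still forces hardness at a finer accuracy.

In the constructions below, each scenario has a nonempty set of *acceptable* actions with gross utility 2. All other actions have gross utility 0. By Lemma 1(a), optimal strategies use only acceptable actions.

**Theorem 5.** *There is a constant $C_1$ with the following property. Let the rule be symmetric, let $\beta(k)\ge\varepsilon>0$, and set $\eta=\varepsilon/(2\lceil\log_2(m/\varepsilon^2)\rceil)$. With advice depending only on the rule, $k$ and $\varepsilon$, any gap formula with $s\le\eta^{C_1}k$ clauses can be mapped in time $\mathrm{poly}(m/\eta)$ to a direct agent and a number $\theta$. If the formula is satisfiable, then $\mathrm{OPT}\ge\theta+\eta^{C_1}$. Otherwise, $\mathrm{OPT}\le\theta$.*

*Proof.* Since $\eta\le1/2$, powers of $\eta$ can absorb absolute constants. Note that $k\ge\eta^{-C_1}$.

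**An extremal vector.** Let $\pi$ attain $\beta(k)$. By Lemma 1(b), doubling the sample size $\lceil\log_2(m/\varepsilon^2)\rceil$ times lowers the optimism at $\pi$ to at most $\varepsilon/2$. Hence some $d\ge k$ has $\mathbb EF(\hat\pi_d)-\mathbb EF(\hat\pi_{2d})\ge\eta$.

Put $W=2d$. Draw $d$ pairs of outcomes independently from $\pi$, and let $c$ be the count vector of all $W$ draws. Choose one member of each pair at random, and let $X$ be twice the count vector of the chosen members. We can fix the pairs so that

$$\mathbb EF(X)\ge F(c)+\eta W.$$

Let $V=\lceil16/\eta^2\rceil$, and let $M_v=\{i:c_i=v\}$ for $v=1,\ldots,V$. Define

$$\mathcal X=\Big\{x:\ 0\le x\le2c,\quad x_i=c_i\text{ if }c_i>V,\quad\sum_{i\in M_v}(x_i-v)=0\text{ for each }v\Big\}.$$

Each $X_i-c_i$ is a sum of at most $c_i$ independent signs. Each $\sum_{i\in M_v}(X_i-v)$ is a sum of at most $d$ independent signs. The expected $\ell_1$ distance from $X$ to $\mathcal X$ is therefore at most

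$$\sum_{c_i>V}\sqrt{c_i}+V\sqrt W\le W/\sqrt V+V\sqrt W\le\eta W/2,$$

for large $C_1$. Thus some $x\in\mathcal X$ has $F(x)\ge F(c)+\eta W/2$.

Let $\lambda=\eta/(4V)$, and let $x^*$ maximize $F(x)-\lambda\|x-c\|_2^2$ over $\mathcal X$. Since $\|x-c\|_2^2\le VW$ on $\mathcal X$, we obtain $F(x^*)\ge F(c)+\eta W/4$.

**Two groups of outcomes.** By Lemma 1(a), some class $M_v$ satisfies

$$\sum_{i\in M_v}(x^*_i-v)_+=\sum_{i\in M_v}(v-x^*_i)_+\ge\lambda W.$$

We have $|M_v|\le W$ and $|x^*_i-v|\le V$ on this class. Hence at least $\lambda W/(2V)$ of its outcomes have $x_i^*\ge v+\lambda/2$, and at least as many have $x^*_i\le v-\lambda/2$.

Set

$$D=\Delta+1,\qquad\delta'=\frac{\delta}{5\Delta},\qquad\omega=\frac{\lambda^3\delta'}{14D},\qquad h=\frac{\lambda\omega W}{4V^2}.$$

By the pigeonhole principle, we find among these an upper group and a lower group, each with at least $h$ outcomes. Within each group, $x^*$ varies by at most $\omega$.

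**A set system.** Let $t$ be the number of clauses plus the number of variables, so $t\le4s$. For large $C_1$, we can take disjoint copies of the formula so that $h/14\le t\le h/7$.

For each occurrence of a variable in a clause, create two elements, labeled true and false.

- For each clause and each assignment to its variables that satisfies it, create the set of that clause's elements whose labels agree with the assignment.
- For each variable and each truth value, create the set of that variable's elements with the opposite label.

Pad all sets of one clause or variable with the same new elements, at least one, so that they have size $D$. There are $Dt$ elements, and the number of sets is greater than $t$ and at most $7t$.

A satisfying assignment gives $t$ disjoint sets, which cover all elements. Conversely, a disjoint family contains at most one set for each clause or variable, and these sets agree on truth values. If it has at least $(1-\delta')t$ members, it yields an assignment that violates at most $\Delta\delta't$ clauses. This is less than a $\delta$ fraction, so the formula is satisfiable.

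**The agent.** Identify the sets with distinct outcomes: $t$ from the upper group and the rest from the lower group. Let $y^+$ and $y^-$ be the averages of $x^*$ over these two selections. Let $\bar x$ be $x^*$ with the selected entries replaced by their respective averages. Then

$$F(\bar x)\ge F(x^*)-7t\omega,\qquad\|\bar x-c\|_2^2\le\|x^*-c\|_2^2.$$

Let $x^0$ equal $y^-$ on all selected outcomes and $x^*$ elsewhere. Let $\tau=(y^+-y^-)/D\ge\lambda/D$.

- For each $i$ with $x_i^0>0$, create a scenario of probability $x^0_i/W$ in which only $i$ is acceptable.
- For each element, create a scenario of probability $\tau/W$ in which the sets containing it are acceptable.

These probabilities sum to 1. For an acceptable deterministic strategy, let $L_i\le D$ be the number of elements that choose set $i$. Then $z=W\pi(S)=x^0+\tau L$ belongs to $\mathcal X$, and $U(S)=2+F(z)/W$.

If the formula is satisfiable, an exact cover makes $z$ a permutation of $\bar x$. By symmetry, $F(z)\ge F(x^*)-7t\omega$.

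Suppose it is unsatisfiable. The sets with $L_i=D$ are disjoint, so at least $\delta'Dt$ elements choose sets with $L_i\le D-1$. Thus $\sum_iL_i^2\le D^2t-\delta'Dt$. Both $x^0$ and $c$ are constant on the selected outcomes, and $\sum_iL_i=Dt$. Therefore

$$\|\bar x-c\|_2^2-\|z-c\|_2^2=\tau^2\Big(D^2t-\sum_iL_i^2\Big)\ge\tau^2\delta'Dt.$$

By the choice of $x^*$,

$$F(z)\le F(x^*)-\lambda\tau^2\delta'Dt\le F(x^*)-14t\omega.$$

The two cases differ in OPT by at least $7t\omega/W\ge\lambda\omega^2/(8V^2)$, which is at least a fixed power of $\eta$. The advice consists of $W$, $x^*$, $F(x^*)$ and the two groups. By Lemma 1(a), rounding to $O(\log(m/\eta))$ bits preserves half of this gap. □

**Corollary 1.** *Assume non-uniform ETH. For an efficient family of symmetric rules and direct agents, the following are equivalent.*

1. *For every $c>0$, loss at most $(\ln m)^{-c}$ can be achieved in time $\exp(\mathrm{polylog}\,m)\,\mathrm{poly}(|I|)$ for all large $m$.*
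2. *For every $c>0$, some $k=\mathrm{polylog}\,m$ has $\rho_m(k)\le(\ln m)^{-c}$ for all large $m$.*

*Proof.* Theorem 4(a) shows that 2 implies 1.

Suppose 2 fails for some $c$, and put $\varepsilon=\frac12(\ln m)^{-c}$. By Theorem 1, for every $c'$ there are infinitely many $m$ with $\beta(\lceil\ln^{c'}m\rceil)\ge\varepsilon$. In Theorem 5, $\eta^{C_1}\ge(\ln m)^{-c''}$ for a constant $c''$ independent of $c'$. The algorithm in 1 for exponent $c''+1$ then decides formulas with $\lfloor(\ln m)^{c'-c''-1}\rfloor$ clauses. It takes time $\exp(\mathrm{polylog}\,m)$, with exponent independent of $c'$. For large $c'$, this contradicts non-uniform ETH. □

Finally, we consider exact optimization. The following argument is analogous to the one for minimum entropy set cover (Cardinal, Fiorini, and Joret 2008).

**Theorem 6.** *For every family of symmetric strictly proper rules, finding an optimal declaration of a direct agent is NP-hard.*

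*Proof.* Take an instance of exact cover by 3-sets with $3t$ elements and $m\ge t$ sets, in which every element lies in some set. Let the elements be equally likely scenarios and the sets be actions. A set is acceptable for the elements it contains.

For any acceptable strategy, the entries of $\pi(S)$ are at most $1/t$. Thus $\pi(S)$ is a convex combination of uniform distributions on $t$ actions. These all have the same value, and strict properness makes $F$ strictly convex on $\Pi$. Hence $\pi(S)$ attains this value exactly when it is itself uniform on $t$ sets, which then form an exact cover. By strict properness, an optimal declaration equals $\pi(S)$ for an optimal $S$. Its support is therefore an exact cover whenever one exists. □

Theorem 6 covers the quadratic and spherical rules considered by Oka et al. Both nevertheless admit polynomial-time approximation schemes. The agent can try each of the at most $m^k$ empirical distributions of $k$ outcomes as a declaration, together with a best response to it. By the examples after Definition 6, her loss is at most $1/(2k)$ and $2/\sqrt k$, respectively.

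## Conclusions

We studied how much utility an agent loses when she must predict her own behavior in limited time. For bounded, efficiently computable proper scoring rules and actions with random outcomes, the worst-case loss follows the learning curve of the rule. This holds up to an arbitrarily small additive constant and polylogarithmic factors in the sample size, with the lower bound resting on non-uniform ETH. One linear program attains the bound for all such rules. For directly observed actions, we proved a coarser classification of symmetric rules.

Future work includes extending Corollary 1 to non-symmetric rules and reducing the logarithmic factors in Theorem 4. Our algorithm is only $\varepsilon$-self-fulfilling, and it remains open what exact self-fulfillingness costs at the same loss.
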